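\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\title{Nonparametric Identification of Complier Average Causal Effects\\ with Mixtures of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

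\begin{document}
\maketitle

\begin{abstract}
When participants in a trial may defy their allocation, treatment uptake reveals only two margins of the distribution of compliance types. Grolleau, Beji, Porcher and Petit gave sufficient conditions under which a mixture of experts with linear logits nevertheless identifies the Complier Average Causal Effect (CACE), and they left the nonparametric case open. We solve this problem for an infinite-dimensional class of logits that contains all entire functions and all tanh, sigmoid, GELU and SiLU networks, of any depth and width. In this class, the gating network is identified if and only if the probability of taking treatment depends on the covariates in at least one arm. Logistic experts are identified whenever their mixing weight is non-constant, and we list all exceptions when it is constant. Neither monotonicity nor exclusion restriction is needed. We extend identification to models with a single continuous covariate and to trials with many arms. Analyticity of the logits would not suffice: over softplus networks, the CACE is never identified. For each fixed architecture in our class, the maximum likelihood estimator of the CACE converges at a polynomial rate, and it is $\sqrt n$-asymptotically normal for almost every choice of weights.
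\end{abstract}

\section{Introduction}

Randomization determines which treatment a participant is offered, but the participant decides which treatment to take. A trial population therefore mixes compliers, always-takers, never-takers and defiers. The effect among compliers, the CACE, is classically identified by excluding defiers (monotonicity) and direct effects of allocation (exclusion restriction) \citep{air}.

\citet{gbpp} dispense with both conditions by using a mixture of experts. A softmax gating network gives the probabilities of the four strata, and expert networks give the outcome means within strata. Their central theorem states that a gate with logits $\beta_c^Tx$, $\beta_a^Tx$, $\beta_n^Tx$ and $0$, observed on an open set of covariates, is identifiable when $\beta_c\neq0$. Companion theorems cover linear and logistic experts. The gating proof compares Taylor coefficients of orders one and two, and it does not cover intercepts, discrete covariates or nonlinear logits. In their discussion, the authors ask for regularity conditions that give nonparametric point identification.

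We answer this question. The condition we use is that the logits continue analytically, along lines, to single-valued functions on the complex plane outside a countable set. We call such functions \emph{unbranched}. We prove four results.
\begin{enumerate}
\item We give necessary and sufficient conditions for identification of the gate (Theorem~\ref{thm:gate}) and of logistic experts (Theorem~\ref{thm:experts}) among all unbranched logits. No bound is placed on the size of the true network or of a competing one.
\item We prove convergence and asymptotic normality of a plug-in estimator of the CACE for deep networks, whose weights need not be identifiable (Theorem~\ref{thm:asymp}).
\item We show that one continuous covariate is enough, with arbitrary dependence on the others (Corollary~\ref{cor:one}). We also identify the strata and their outcome means for any finite numbers of arms and treatments, under explicit generic conditions (Theorem~\ref{thm:multi}).
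\item We show that the restriction on branching cannot be dropped. Over softplus networks, which are real-analytic, no gate and no CACE is identified (Proposition~\ref{prop:softplus}).
\end{enumerate}

After reviewing the literature in Section~\ref{sec:related}, we define the model in Section~\ref{sec:setup}. The main results are in Section~\ref{sec:infer}, their extensions and limits in Section~\ref{sec:cases}, and open questions in Section~\ref{sec:disc}. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

The closest work is \citet[Appendices D and E]{gbpp}. We take from it the model and the strategy of identifying the gate first and the experts second. Elsewhere, stratum probabilities are usually identified through monotonicity \citep{dinglu,jyd}. When defiers are allowed, one line of research treats their relative frequency, or an odds ratio between potential treatments, as a known sensitivity parameter \citep{dinglu,tong,chen}. Another relies on auxiliary or proxy variables \citep{jiangding,kawakami}, and a third on Gaussian outcome mixtures \citep{zrm}. Here the odds ratio is an unknown function, every covariate may enter every component, and the outcome is binary.

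Identifiability of parametric mixtures of experts goes back to \citet{jiangtanner}. Binary responses are delicate, since a mixture of Bernoulli laws is again Bernoulli. Recent results treat mixtures of logistic regressions with constant weights \citep{lzb} and zero-inflated logistic regression \citep{tomo}. Both concern logits that are linear in the covariates.

Our main tool is the theorem of \citet{borel} on linear independence of exponentials of entire functions; see also \citet{nevanlinna}. We need it in the presence of countably many singularities, and we include a proof by the classical Wronskian and growth argument. The idea of continuing a deep network outside a countable set is due to \citet{fefferman} and was developed by \citet{vlacic}. Those papers recover the weights of a network from its output. In our problem the output is itself unobserved.

\section{Setup}\label{sec:setup}

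\subsection{The causal model}
We observe independent copies of $(X,Z,T,Y)$. Here $X$ is a vector of baseline covariates, and the allocation $Z$, the treatment taken $T$ and the outcome $Y$ are binary. A latent stratum $S\in\{c,a,n,d\}$ sets $T$ equal to $Z$, $1$, $0$ or $1-Z$, respectively. We write $Y(l)$ for the outcome under allocation $l$.

\begin{assumption}[{\bf Randomization and consistency}]\label{as:rand}
Given $X$, the allocation $Z$ is independent of $(S,Y(0),Y(1))$. Moreover, $0<\Prob(Z=1|X)<1$ and $Y=Y(Z)$ almost surely.
\end{assumption}
This assumption holds throughout the paper.

\subsection{Notations and the CACE estimand}
The gate and the experts are $\rho_k(x)=\Prob(S=k|X=x)$ and $Q_{kll}(x)=\EX[Y(l)|S=k,X=x]$. The data determine $\pi(x,z)=\EX[T|X=x,Z=z]$ and $q_{ll}(x)=\EX[Y|Z=T=l,X=x]$. Conditioning on $S$ gives
\begin{gather}
\pi(\cdot,1)=\rho_c+\rho_a,\qquad \pi(\cdot,0)=\rho_a+\rho_d,\label{eq:pi}\\
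q_{11}=P_{c11}Q_{c11}+(1-P_{c11})Q_{a11},\qquad q_{00}=P_{c00}Q_{c00}+(1-P_{c00})Q_{n00},\label{eq:q}
\end{gather}
where $P_{c11}=\rho_c/(\rho_c+\rho_a)$ and $P_{c00}=\rho_c/(\rho_c+\rho_n)$. The CACE is
\begin{equation}\label{eq:cace}
\Delta=\EX[Y(1)-Y(0)|S=c]=\frac{\EX[\rho_c(X)\{Q_{c11}(X)-Q_{c00}(X)\}]}{\EX[\rho_c(X)]}.
\end{equation}
\citet{gbpp} obtain the same equations from their causal assumptions, so our results also apply in their formulation. We write
\[
\rho_k=\frac{e^{f_k}}{e^{f_c}+e^{f_a}+e^{f_n}+e^{f_d}},\qquad Q_{kll}=\expit g_{kll}.
\]
The four functions $f_k$ and the four functions $g_{kll}$ needed in \eqref{eq:q} are the \emph{logits} of the model. Thus $P_{c11}=\expit(f_c-f_a)$ and $P_{c00}=\expit(f_c-f_n)$. We say that $\pi$ is constant if neither $\pi(x,0)$ nor $\pi(x,1)$ depends on $x$.

\subsection{Unbranched logits}
Let $\cX\subset\R^p$ be non-empty, open and connected.

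\begin{definition}[{\bf Unbranched function}]
A real-analytic function $h\colon\cX\to\R$ is unbranched if, for every $x\in\cX$ and $\xi\in\R^p$, there are a closed countable set $E\subset\C$ not containing $0$ and a holomorphic function on $\C\setminus E$ that equals $h(x+v\xi)$ for all small real $v$. We denote the class of these functions by $\cU$.
\end{definition}

Call an activation \emph{admissible} if it is meromorphic on $\C$, and real and finite on $\R$. Examples are tanh, sigmoid, GELU, SiLU, sine and the Gaussian.

\begin{lemma}\label{lem:class}
The class $\cU$ is an algebra. It contains the restrictions of all entire functions on $\C^p$ that are real on $\R^p$, and it contains $\varphi\circ h$ whenever $h\in\cU$ and $\varphi$ is admissible.
\end{lemma}

Hence $\cU$ contains every feedforward network with admissible activations. As it contains the polynomials, it approximates any continuous function uniformly on compact sets. The next lemma reduces identification in $\cU$ to a question about affine functions.

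\begin{lemma}\label{lem:reduce}
Let $h_1,\dots,h_m\in\cU$. There are $r\ge1$ and affine functions $\tilde h_1,\dots,\tilde h_m$ on $\R^r$, with slopes in $\mathbb Z^r$, such that for every real polynomial $L$,
\[
L(e^{h_1},\dots,e^{h_m})\equiv0\ \text{ on }\cX\quad\Longleftrightarrow\quad L(e^{\tilde h_1},\dots,e^{\tilde h_m})\equiv0\ \text{ on }\R^r.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:proofs}.

\section{Inference}\label{sec:infer}

\subsection{Step 1: identification of the gating network}
At a single value of $x$, Equation~\eqref{eq:pi} cannot distinguish $\rho=(\rho_c,\rho_a,\rho_n,\rho_d)$ from $\rho+\delta(-1,1,1,-1)$. For unbranched logits, any variation of $\pi$ removes this ambiguity.

\begin{theorem}\label{thm:gate}
For a gate $\rho$ with logits in $\cU$, the following are equivalent.
\begin{itemize}
\item[(i)] No other gate with logits in $\cU$ gives the same $\pi$.
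\item[(ii)] The propensity score $\pi$ is not constant.
\item[(iii)] The gate $\rho$ is not constant, and $(\rho_c,\rho_a)\not\equiv(\rho_d,\rho_n)$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:ident}. Condition (ii) involves only the observed distribution.

\begin{remark}
For the linear logits of \citet{gbpp}, condition (iii) fails exactly when $\beta_c=0$ and $\beta_a=\beta_n$. Theorem~\ref{thm:gate} thus contains their gating theorem and sharpens it even within their model.
\end{remark}

\subsection{Step 2: identification of the experts}
Once the gate is known, each equation in \eqref{eq:q} is a mixture of two unknown functions with a known weight.

\begin{theorem}\label{thm:experts}
Let $u,g_1,g_2\in\cU$, $P=\expit u$ and $q=P\expit g_1+(1-P)\expit g_2$. Another pair in $\cU^2$ gives the same $q$, with the same $P$, if and only if $P$ is constant and one of the following holds:
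\begin{itemize}
\item[(a)] $g_1$ and $g_2$ are both constant;
\item[(b)] $P=1/2$ and $g_1\neq g_2$;
\item[(c)] $P=1/3$ and $g_2\in\{0,-g_1\}$;
\item[(d)] $P=2/3$ and $g_1\in\{0,-g_2\}$.
\end{itemize}
In particular, the experts are identified whenever $P$ is not constant.
\end{theorem}
This theorem is also proved in Appendix~\ref{app:ident}. For comparison, \citet{gbpp} allow any $C^2$ weight whose partial derivatives at the origin are all non-zero, but they require linear logits without intercept. Every weight produced by their gate has the form assumed here.

\begin{remark}
For a real outcome, Theorem~\ref{thm:experts} can be applied to each indicator $\mathbf 1\{Y\le y\}$. With a non-constant weight, it identifies the stratum-specific distribution functions, provided their logits are unbranched in $x$. There is no analogue for means with the identity link, since $(g_1,g_2)$ and $(g_1+e^{-u},g_2-1)$ give the same value of $Pg_1+(1-P)g_2$.
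\end{remark}

\subsection{Final step: identification and estimation of the CACE}

\begin{assumption}[{\bf Varying compliance}]\label{as:vary}
None of $\pi$, $P_{c11}$ and $P_{c00}$ is constant.
\end{assumption}

\begin{corollary}\label{cor:cace}
Let $X$ take values in $\cX$, with a support that contains an open ball of $\cX$. Suppose that the logits are in $\cU$ and that Assumption~\ref{as:vary} holds. Then every model with logits in $\cU$ and the same observed distribution has the same gate, experts and CACE.
\end{corollary}
\begin{proof}
The functions $\pi$, $q_{11}$ and $q_{00}$ of the two models agree almost surely. They therefore agree on the ball by continuity, and on $\cX$ by analyticity. Apply Theorem~\ref{thm:gate}, Theorem~\ref{thm:experts} and \eqref{eq:cace}.
\end{proof}

For estimation, we fix one of two parametrizations on $\cX=\R^p$. In a \emph{network model}, the logits are the outputs of a fixed architecture with admissible activations and weights $\theta$. In a \emph{polynomial model}, $f_d=0$ and the other logits are polynomials of bounded degree with coefficients $\theta$. In both cases $\theta$ ranges over a compact box $\Theta$. Let $\Theta^*$ be the set of its interior points that satisfy Assumption~\ref{as:vary}. This set is open. If it is non-empty, it has full measure, because each of the three conditions then fails only within the zero set of a non-zero analytic function of $\theta$.

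Put $\widetilde Y=Y$ if $T=Z$, and $\widetilde Y=2$ otherwise. Equations \eqref{eq:pi} and \eqref{eq:q} give the conditional law $p_\theta$ of $\widetilde Y$ given $(X,Z)$. Let $\hat\theta$ be a measurable maximizer of $\sum_{i\le n}\log p_\theta(\widetilde Y_i|X_i,Z_i)$ over $\Theta$. We write $\Delta(\theta)$ for \eqref{eq:cace}, and $\Delta_n(\theta)$ for the same expression with sample means in place of expectations. The estimator is $\widehat\Delta=\Delta_n(\hat\theta)$.

\begin{theorem}\label{thm:asymp}
Fix a law of $(X,Z)$ under which the support of $X$ is compact with non-empty interior. Let $\theta_0$ be the true parameter.
\begin{itemize}
\item[(i)] For every $\theta_0\in\Theta^*$, there is $\kappa>0$ such that $\widehat\Delta-\Delta=O_{\Prob}(n^{-\kappa})$.
\item[(ii)] For Lebesgue-almost every $\theta_0\in\Theta^*$, $\sqrt n(\widehat\Delta-\Delta)$ converges in law to $\mathcal N(0,\sigma^2)$, where
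\[
\sigma^2=\frac{\Var[\rho_c(X)\{Q_{c11}(X)-Q_{c00}(X)-\Delta\}]}{\{\EX\rho_c(X)\}^2}+\nabla\Delta(\theta_0)^TI^+\nabla\Delta(\theta_0)
\]
and $I^+$ is the pseudo-inverse of the Fisher information $I$ at $\theta_0$.
\item[(iii)] In a polynomial model, $I$ is invertible and (ii) holds for every $\theta_0\in\Theta^*$.
\end{itemize}
\end{theorem}
Appendix~\ref{app:asymp} contains the proof. The sandwich formula of \citet{gbpp} presupposes a non-singular information matrix for linear logits. Part (iii) proves such non-singularity in every degree.

\section{Other designs and other activations}\label{sec:cases}
The results of this section are proved in Appendix~\ref{app:ident}.

\subsection{Situations with one continuous covariate}
Write $X=(V,W)$, where $V$ is real and $W$ collects the other covariates, of any type. Call a measurable function $h$ \emph{piecewise unbranched} if, for every $w$, there is a closed countable set $D_w\subset\R$ such that $h(\cdot,w)$ is unbranched on each component of $\R\setminus D_w$. This includes ReLU networks and splines, and it leaves the dependence on $w$ unrestricted.

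\begin{corollary}\label{cor:one}
Suppose that the law of $V$ given $W$ is almost surely atomless and that the logits are piecewise unbranched. Suppose also that the derivatives in $v$ of $P_{c11}$, of $P_{c00}$ and of the vector $(\pi(\cdot,0),\pi(\cdot,1))$ are almost surely non-zero at $X$. Then every model with piecewise unbranched logits and the same observed distribution has almost surely the same gate and experts, and has the same CACE.
\end{corollary}

For affine logits, Theorem~\ref{thm:gate} shows that the derivative conditions hold when the coefficient of $V$ in $f_c$ differs from its coefficients in $f_a$, $f_n$ and $f_d$. This covers designs with an intercept and binary covariates, such as the one simulated by \citet{gbpp}.

\subsection{Situations with several arms and treatments}
Let $Z$ and $T$ take finitely many values. A stratum is now a map $s$ from arms to treatments. Let $\mathcal S$ be any given set of such maps, possibly all of them, and let $\rho_s\propto e^{f_s}$ for $s\in\mathcal S$. For each \emph{cell} $A=\{s\in\mathcal S:s(z)=m\}$, a randomized trial determines
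\[
\pi_A=\sum_{s\in A}\rho_s\qquad\text{and}\qquad\sum_{s\in A}\rho_s\expit g_s,
\]
where $\expit g_s$ is the outcome mean of stratum $s$ in arm $z$.

\begin{theorem}\label{thm:multi}
Consider models with logits in $\cU$.
\begin{itemize}
\item[(i)] Suppose that no $f_s$ equals a constant plus a convex combination, with rational weights, of the other gating logits. Then the functions $\pi_A$ identify the gate.
\item[(ii)] Fix the gate and a cell $A$. Suppose that for all distinct $s,s'\in A$, neither $g_{s'}$ nor $f_s-f_{s'}$ equals a constant plus a rational multiple of $g_s$. Then the experts of the cell are identified.
\end{itemize}
The conditions are imposed only on the true model.
\end{theorem}

Consider a network with a free linear output layer and at least one non-constant unit in its last hidden layer. Each of the countably many excluded relations confines the output weights to a proper subspace. Hence all stratum probabilities and all principal causal effects are identified for almost every choice of output weights.

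\subsection{Situations where the logits branch}
The softplus activation $\spl(y)=\log(1+e^y)$ is real-analytic, but it has logarithmic branch points.

\begin{proposition}\label{prop:softplus}
\begin{itemize}
\item[(i)] Let the logits range over softplus networks of arbitrary size with affine output layers. Every gate shares its $\pi$ with a gate that differs from it at every point. Every model shares its observed distribution with a model that has a different CACE.
\item[(ii)] Fix a law of $(X,Z)$ as in Theorem~\ref{thm:asymp}. There is $\epsilon>0$ such that, for every $n$ and every estimator $\check\Delta$, some model with polynomial logits satisfying Assumption~\ref{as:vary} has $\EX|\check\Delta-\Delta|\ge\epsilon$.
\end{itemize}
\end{proposition}

\section{Discussion}\label{sec:disc}
The mixture of experts identifies the CACE without monotonicity, exclusion restriction or a finite-dimensional model. The choice of activation matters: sigmoid and softplus networks approximate the same continuous functions, yet only the former identify the CACE.

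Being unbranched remains a functional assumption. By Proposition~\ref{prop:softplus}(ii), no estimator is uniformly consistent over the whole class, so some control of complexity is needed for uniform guarantees. The rates in Theorem~\ref{thm:asymp} are pointwise, and they concern a global maximizer of the likelihood in a correctly specified model. Rates under explicit growth bounds on infinite-dimensional classes remain open. So does a necessary and sufficient condition for more than two arms.

\appendix
\section{Proofs of the lemmas}\label{app:proofs}
We use repeatedly that the complement of a closed countable subset of $\C$ is open, dense and connected.

\subsection{Proof of Lemma \ref{lem:class}}
For entire functions take $E=\emptyset$. For sums and products take the union of the exceptional sets. Now let $F$ be the continuation of $h$ along a line, defined on $\C\setminus E$. If $F$ is constant, so is $\varphi\circ F$. Otherwise, the preimage under $F$ of the poles of $\varphi$ is countable and closed in $\C\setminus E$, and it avoids $0$ because $F(0)$ is real. Its union with $E$ is closed and countable, and $\varphi\circ F$ is holomorphic outside this union.\qed

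\subsection{Borel's theorem for unbranched functions}
\begin{lemma}\label{lem:local}
Let $G_1,\dots,G_k$ be holomorphic on $\{|z|>1/2\}$. If the functions $e^{G_j}$ are linearly independent and sum to $1$, then every $G_j$ is holomorphic at infinity.
\end{lemma}
\begin{proof}
Write $G_j(z)=\sum_{l\in\mathbb Z}a_{jl}z^l$. For $R\ge2$, put
\[
\mu(R)=\max_j\max_{l\ge1}|a_{jl}|R^l,\qquad H(R)=2+\max_j\max_{1\le i\le k}\max_{|z|=R}|G_j^{(i)}(z)|.
\]
If the conclusion fails, then $\mu(R)\ge c_0R$ for some $c_0>0$. Below, $\langle\cdot\rangle$ is the mean over $|z|=R$, and $C$ denotes constants independent of $R$.

Differentiate $\sum_je^{G_j}=1$ up to $k-1$ times and view the results as a linear system in the $e^{G_j}$. Cramer's rule gives $De^{G_j}=D_j$, where $D$ and $D_j$ are polynomials in the derivatives of $G_1,\dots,G_k$ of orders $1$ to $k-1$. The function $D$ is the Wronskian of the $e^{G_j}$ divided by their product, so $D\not\equiv0$. The mean $\langle\log|D|\rangle$ is finite and convex in $\log R$, hence at least $-C\log R$. Since
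\[
(\re G_j)^+\le\log^+|D_j|+\log^+|D|-\log|D|
\]
and $\langle\re G_j\rangle=\re a_{j0}$, we get $\langle|\re G_j|\rangle\le C\log\{RH(R)\}$. For $l\geq1$, the $l$th Fourier coefficient of $\re G_j$ on the circle is $(a_{jl}R^l+\overline{a_{j,-l}}R^{-l})/2$, and $|a_{j,-l}|\le\max_{|z|=1}|G_j|$. Therefore
\begin{equation}\label{eq:growth}
\mu(R)\le C\log\{RH(R)\}.
\end{equation}

There are arbitrarily large $R$ with $\mu\big(R\{1+1/\mu(R)\}\big)\le2\mu(R)$. Otherwise, for large $R_0$, the sequence $R_{i+1}=R_i\{1+1/\mu(R_i)\}$ would satisfy $\mu(R_i)\ge2^i\mu(R_0)$. It would then be bounded while $\mu(R_i)\to\infty$, which is impossible because $\mu$ is finite and non-decreasing. For such $R$, writing $\mu=\mu(R)$, we have $|a_{jl}|R^l\le2\mu(1+1/\mu)^{-l}$ for $l\ge1$. Thus
\[
H(R)\le C+2\mu\sum_{l\ge1}l^k(1+1/\mu)^{-l}\le C\mu^{k+2}.
\]
As $R\le\mu/c_0$, inequality \eqref{eq:growth} gives $\mu\le C\log\mu$ for arbitrarily large $\mu$, a contradiction.
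\end{proof}

\begin{lemma}\label{lem:borel}
If $h_1,\dots,h_m\in\cU$ have pairwise non-constant differences, then $e^{h_1},\dots,e^{h_m}$ are linearly independent.
\end{lemma}
\begin{proof}
The product $\prod_{i<j}\xi^T\nabla(h_i-h_j)(x)$ is a non-zero analytic function of $(x,\xi)$. Choose a point where it does not vanish, and continue the $h_j$ along the corresponding line to a common domain $\C\setminus E$. Their differences remain non-constant, and any linear relation among their exponentials persists.

Suppose there is such a relation on $\C\setminus E$, and take one with the fewest terms. Dividing by minus one of its terms and absorbing constants into the exponents gives $\sum_{j\le k}e^{G_j}=1$. The $G_j$ are non-constant and holomorphic on $\C\setminus E$, and the $e^{G_j}$ are linearly independent by minimality.

Let $E_0\subset E\cup\{\infty\}$ be the set of points of the Riemann sphere near which some $G_j$ has no holomorphic extension. It is closed and countable, and all the $G_j$ extend to its complement. By Lemma~\ref{lem:local} and a M\"obius change of variable, $E_0$ has no isolated point. Baire's theorem then forces $E_0=\emptyset$. The $G_j$ are therefore holomorphic on the sphere and hence constant, a contradiction.
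\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}
Fix $x_0\in\cX$. The additive group $\Gamma$ generated by the functions $h_j-h_j(x_0)$ is finitely generated and torsion-free. So there is an injective homomorphism $\nu\colon\Gamma\to\mathbb Z^r$ for some $r\geq1$. Set $\tilde h_j(t)=h_j(x_0)+\nu(h_j-h_j(x_0))^Tt$. Expanding and collecting terms gives finite sums
\[
L(e^{h_1},\dots,e^{h_m})=\sum_{\phi\in\Gamma}b_\phi e^{\phi},\qquad L(e^{\tilde h_1},\dots,e^{\tilde h_m})=\sum_{\phi\in\Gamma}b_\phi e^{\nu(\phi)^Tt}
\]
with the same coefficients. Elements of $\Gamma$ vanish at $x_0$, so distinct elements have a non-constant difference. By Lemma~\ref{lem:borel}, each sum vanishes identically if and only if all the $b_\phi$ are zero.\qed

\section{Identifiability results}\label{app:ident}
To compare two models, we apply Lemma~\ref{lem:reduce} to all their logits at once, and we mark the second model with primes. After clearing positive denominators, an equality between two gates or two mixtures is a polynomial identity in the exponentials of the logits. So is the statement that one of these functions, or an integer combination of logits, equals a given constant. The lemma preserves these statements and their negations. In the uniqueness arguments for Theorems \ref{thm:gate}, \ref{thm:experts} and \ref{thm:multi}, we may therefore assume that \emph{all logits are affine functions on $\R^r$ with integer slopes}.

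\subsection{Proof of Theorem \ref{thm:gate}}
\emph{(i) implies (ii).} If $\pi$ is constant, fix $x_0$. The constant gates $\rho(x_0)+\delta(-1,1,1,-1)$, for small $|\delta|$, all give $\pi$.

\emph{(ii) implies (i).} Suppose $\pi=\pi'$, and take the logits affine. Define
\[
\alpha=(f_a-f_n)/2,\qquad\gamma=(f_c-f_d)/2,\qquad\omega=\rho_a+\rho_n.
\]
These three functions determine $\rho$. By \eqref{eq:pi},
\begin{equation}\label{eq:tanh}
\pi(\cdot,1)+\pi(\cdot,0)-1=\omega\tanh\alpha,\qquad\pi(\cdot,1)-\pi(\cdot,0)=(1-\omega)\tanh\gamma.
\end{equation}
We also have
\[
\logit\pi(\cdot,1)=\alpha+\gamma+\log\frac{\cosh\frac{f_c-f_a}2}{\cosh\frac{f_n-f_d}2},\qquad
\logit\pi(\cdot,0)=\alpha-\gamma+\log\frac{\cosh\frac{f_a-f_d}2}{\cosh\frac{f_c-f_n}2}.
\]
Since $\log\cosh$ is even and $1$-Lipschitz, every affine function $\ell$ satisfies
\begin{equation}\label{eq:even}
|\log\cosh\ell(t)-\log\cosh\ell(-t)|\le2|\ell(0)|.
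\end{equation}
Hence $\logit\pi(t,z)-\logit\pi(-t,z)=2\nabla(\alpha\pm\gamma)^Tt+O(1)$, with the plus sign for $z=1$. It follows that $\pi$ determines the slopes of $\alpha$ and $\gamma$.

Suppose that the slope of $\alpha$ is non-zero. By \eqref{eq:tanh}, $\alpha$ and $\alpha'$ vanish on the same hyperplane. They have the same slope, so they are equal. Then \eqref{eq:tanh} and continuity give $\omega=\omega'$, and then $\gamma=\gamma'$. The case where the slope of $\gamma$ is non-zero is symmetric.

Otherwise, $\alpha$, $\gamma$, $\alpha'$ and $\gamma'$ are constants. Then $\logit\omega$ equals $f_n-f_d$ plus a constant, and $\omega$ is non-constant by (ii) and \eqref{eq:tanh}. So $\omega$ has range $(0,1)$, and the same holds for $\omega'$. The ranges of the two functions in \eqref{eq:tanh} now give $\alpha=\alpha'$ and $\gamma=\gamma'$. By (ii), $\alpha$ and $\gamma$ are not both zero, so $\omega=\omega'$.

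\emph{(ii) is equivalent to (iii).} If (iii) fails, then $\rho$ is constant or $\pi\equiv1/2$, so (ii) fails. Conversely, let $\pi$ be constant and take the logits affine. By the above, $\alpha$ and $\gamma$ have zero slopes. By \eqref{eq:tanh}, either $\omega$ is constant or $\alpha=\gamma=0$. In both cases (iii) fails.\qed

\subsection{Proof of Theorem \ref{thm:experts}}
\emph{The listed cases are not identified.} In case (a), a continuum of constant pairs gives $q$. In case (b), exchange $g_1$ and $g_2$. When $P=1/3$, the pairs $(g,-g)$ and $(-g,0)$ give the same $q$. They are distinct unless $g=0$, which falls under (a). This proves case (c), and (d) is symmetric.

\emph{A second pair forces $P$ to be constant.} Let $(g_1',g_2')\ne(g_1,g_2)$ give the same $q$, and take all five functions affine. We have $e^u(\expit g_1-\expit g_1')=\expit g_2'-\expit g_2$. Therefore $g_1\ne g_1'$, $g_2\ne g_2'$, and
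\begin{equation}\label{eq:sinh}
e^u\,\frac{\sinh\frac{g_1-g_1'}2}{\cosh\frac{g_1}2\cosh\frac{g_1'}2}=\frac{\sinh\frac{g_2'-g_2}2}{\cosh\frac{g_2}2\cosh\frac{g_2'}2}.
\end{equation}
Choose $\xi$ orthogonal to none of the non-zero slopes among those of $u$, $g_1-g_1'$ and $g_2-g_2'$. For each of the six hyperbolic factors $F$ in \eqref{eq:sinh}, the difference $\log|F(\lambda\xi)|-\log|F(-\lambda\xi)|$ is bounded as $\lambda\to\infty$. For the cosines this is \eqref{eq:even}. Each sine is either a non-zero constant or is asymptotic in modulus to the corresponding cosine. So $u(\lambda\xi)-u(-\lambda\xi)$ is bounded, and $u$ is constant.

\emph{Classification for constant $P$.} We use Lemma~1 of \citet{sussmann}: if non-constant affine functions $\ell_j$ are pairwise distinct up to sign, then $1$ and the $\tanh\ell_j$ are linearly independent. Thus
\[
2q-1=P\tanh(g_1/2)+(1-P)\tanh(g_2/2)
\]
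has a unique expansion as a constant plus terms $b_j\tanh\ell_j$, with $b_j>0$ and the $\ell_j$ as in that lemma.

Let $P\neq1/2$. An expansion with no term arises only in case (a). An expansion with two terms has the distinct weights $P$ and $1-P$, and it determines the pair. An expansion with one term arises in four ways:
\begin{center}
\begin{tabular}{l|cccc}
form of the pair&$g_1=g_2$&$g_1=-g_2$&$g_2$ constant&$g_1$ constant\\\hline
weight&$1$&$|2P-1|$&$P$&$1-P$
\end{tabular}
\end{center}
Within each form, the expansion determines the pair. Two of the weights coincide only if $|2P-1|=P$ or $|2P-1|=1-P$, that is, if $P=1/3$ or $P=2/3$. The second form has constant term zero, so the constant logit in the matching form must vanish. This gives (c) and (d).

Finally, let $P=1/2$. Outside (a) and (b), $g_1=g_2$ is non-constant. The expansion is then a single term of weight $1$, which determines the pair.\qed

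\subsection{Proof of Corollary \ref{cor:one}}
Fix $w$ outside a null set, and remove from $\R$ the sets $D_w$ of all the logits of both models. Their union is closed and has conditional probability zero. Let $J$ be one of the countably many remaining intervals, and suppose that it has positive conditional probability. The functions $\pi$, $q_{11}$ and $q_{00}$ of the two models agree on an uncountable subset of $J$, and hence on $J$ by analyticity. The derivative conditions hold at some point of $J$, which gives Assumption~\ref{as:vary} on $J$. Theorems \ref{thm:gate} and \ref{thm:experts}, with $\cX=J$, show that the gates and experts agree on $J$. Integrating over $w$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:multi}}
\emph{Part (i).} Take the logits affine, with integer slopes $\nu_s$ and $\nu_s'$. An integer point in the convex hull of other integer points is a rational convex combination of them. The hypothesis therefore makes the $\nu_s$ distinct vertices of their convex hull $\Pi$.

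For $\xi\in\R^r$, let $M(\xi)$ be the set of strata that maximize $\nu_s^T\xi$, and put $C_s=\{\xi:M(\xi)=\{s\}\}$. Define $M'$ and $C_s'$ likewise. The cones $C_s$ are non-empty and open, and their union is dense. As $\lambda\to\infty$, $\rho(t+\lambda\xi)$ tends to $\rho(t)$ conditioned on $M(\xi)$, and $\rho'(t+\lambda\xi)$ tends to $\rho'(t)$ conditioned on $M'(\xi)$. The two limits give the same mass to every cell.

If $\xi\in C_s$, each cell containing $s$ has limiting mass one. The intersection of these cells is $\{s\}$, so $C_s\subset C_s'$. The cones $C_s'$ are open and disjoint, so $C_s$ is dense in $C_s'$. Their closures are $\{\xi:s\in M(\xi)\}$ and $\{\xi:s\in M'(\xi)\}$. Hence $M=M'$.

Let $\nu_s$ and $\nu_{s'}$ span an edge of $\Pi$. Choose $\xi$ with $M(\xi)=\{s,s'\}$, and a cell that contains $s$ but not $s'$. Comparing its limiting masses gives $\expit(f_s-f_{s'})=\expit(f_s'-f_{s'}')$ at every $t$. The graph of a polytope is connected, so $f_s-f_s'$ does not depend on $s$. Thus $\rho=\rho'$.

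\emph{Part (ii).} We may assume that $|A|\ge2$ and that the logits are affine with integer slopes. By hypothesis, the slopes of the $g_s$ are non-zero and pairwise non-parallel. The identity
\[
\sum_{s\in A}e^{f_s}\tanh(g_s/2)=\sum_{s\in A}e^{f_s}\tanh(g_s'/2)
\]
extends meromorphically to $\C^r$. For each $s$, choose a complex hyperplane $H_s$ on which $\cosh(g_s/2)=0$. Exactly one term on the left has a pole along $H_s$. So some term on the right, with index $\tau(s)$, has a pole there too. It follows that $g'_{\tau(s)}=k_sg_s+b_s$, with $k_s\ne0$ and $b_s$ real. The zeros of $\cosh$ are purely imaginary, so $b_s=0$.

Since the slopes are non-parallel, $\tau$ is injective and hence bijective. Consequently, no other term on the right has a pole along $H_s$. Comparing residues gives $e^{f_s}=e^{f_{\tau(s)}}/k_s$ on $H_s$. The slope of $f_s-f_{\tau(s)}$ is therefore a multiple of that of $g_s$, and the multiple is rational because both slopes are integer vectors. The hypothesis forces $\tau(s)=s$. Then $k_s=1$ and $g_s'=g_s$.\qed

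\subsection{Proof of Proposition \ref{prop:softplus}}
\emph{Part (i).} The identity $y=\spl(y)-\spl(-y)$ lets a layer copy its input. Softplus networks thus form a vector space that contains the affine functions and is closed under $\spl$. Since $\log(e^h+e^{h'})=h+\spl(h'-h)$, the set $\mathcal E$ of their exponentials is closed under sums, products and quotients. Given $w\in\mathcal E^4$, put
\[
\delta=\frac{w_1w_4}{w_1+w_4},\qquad w'=w+\delta(-1,1,1,-1).
\]
Then $w'\in\mathcal E^4$, because $w_j-\delta=w_j^2/(w_1+w_4)$ for $j=1,4$. Taking $w=\rho$ gives a gate with the same $\pi$ and a smaller $\rho_c$ everywhere. For the second claim, keep the gate and take
\[
w=\big(\rho_cQ_{c11},\ \rho_c(1-Q_{c11}),\ \rho_aQ_{a11},\ \rho_a(1-Q_{a11})\big).
\]
The expert logits $\log(w_1'/w_2')$ and $\log(w_3'/w_4')$ leave $q_{11}$ unchanged and decrease $Q_{c11}$ everywhere. With all other outcome means kept fixed, the observed distribution is the same and $\Delta$ is strictly smaller.

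\emph{Part (ii).} Apply the last construction to a model with affine logits that satisfies Assumption~\ref{as:vary}, and let $\eta>0$ be the decrease in $\Delta$. Approximate the two new logits by polynomials, uniformly on the support of $X$. For each $n$, we obtain two models with polynomial logits and the same gate, whose CACEs differ by at least $\eta/2$ and whose $n$-sample laws are within $1/2$ in total variation. The two risks of any estimator sum to at least $\eta/4$, so we can take $\epsilon=\eta/8$.\qed

\section{Asymptotic properties}\label{app:asymp}
We prove the three parts of Theorem~\ref{thm:asymp} in turn.

\subsection{Polynomial rate}
The logits are jointly analytic in $(x,\theta)$, and both variables range over compact sets. The log-likelihoods and the integrands in \eqref{eq:cace} are therefore bounded and uniformly Lipschitz in $\theta$, and $\rho_c$ is bounded away from zero. Their sample means converge uniformly on $\Theta$ at rate $n^{-1/2}$ \citep[Example 19.7]{vdv}. With $K(\theta)=\EX\log(p_{\theta_0}/p_\theta)\geq0$, this gives
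\[
K(\hat\theta)=O_{\Prob}(n^{-1/2}),\qquad\sup_{\theta\in\Theta}|\Delta_n(\theta)-\Delta(\theta)|=O_{\Prob}(n^{-1/2}).
\]
The functions $K$ and $\Delta(\cdot)-\Delta(\theta_0)$ are analytic near $\Theta$. By Corollary~\ref{cor:cace}, the second vanishes wherever the first does. For two analytic functions on a compact box with this inclusion of zero sets, the {\L}ojasiewicz inequality \citep[Theorem 6.4]{bm} gives $C,b>0$ such that $|\Delta(\theta)-\Delta(\theta_0)|\le CK(\theta)^b$. Part (i) follows with $\kappa=\min(b,1)/2$.

\subsection{Normality for almost all weights}
The ring of functions analytic near a compact box is Noetherian \citep{frisch}. Apply this on $\Theta^2$ to the ideal generated by the differences $p_\theta(y|x,z)-p_{\theta'}(y|x,z)$, with $x$ in the support of $X$. We obtain a finite vector $\Phi(\theta)$ of evaluations of $p_\theta$ such that $\Phi(\theta)=\Phi(\theta')$ implies $p_\theta=p_{\theta'}$ on the support. This reduction to finitely many evaluations is a known device; compare \citet{sontag}.

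Let $k$ be the maximal rank of $d\Phi$. It is attained on a dense open set of full measure, and $B=\Phi(\Theta)$ is a compact subanalytic set of dimension $k$. We use two standard facts \citep[Section 4]{vdm}: such a set is a finite disjoint union of subanalytic $C^1$ manifolds, and the frontier of each has smaller dimension than the manifold itself. Let $B_0$ be the union of the frontiers and of the manifolds of dimension less than $k$. Near each point of $B\setminus B_0$, the set $B$ is a $k$-manifold. The image under $\Phi$ of any non-empty open set has dimension $k$. So the subanalytic set $\Theta\cap\Phi^{-1}(B_0)$ has empty interior, and hence measure zero.

Take $\theta_0\in\Theta^*$ such that $d\Phi(\theta_0)$ has rank $k$ and $\Phi(\theta_0)\notin B_0$. Then $\ker I=\ker d\Phi(\theta_0)$. Indeed, along a direction in $\ker I$, the derivative of $p_\theta$ vanishes on the support, and so does that of $\Phi$. Conversely, by the constant rank theorem, $\ker d\Phi(\theta_0)$ is tangent to the fiber of $\Phi$, on which $p_\theta$ is constant.

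Let $\Sigma\subset\Theta^*$ be a small ball around $\theta_0$ in $\theta_0+(\ker I)^\perp$. By the inverse function theorem, $\Phi$ maps $\Sigma$ homeomorphically onto a neighborhood of $\Phi(\theta_0)$ in $B$. Since $K(\hat\theta)\to0$, compactness gives $\Phi(\hat\theta)\to\Phi(\theta_0)$ in probability. With probability tending to one, there is thus $\tilde\theta\in\Sigma$ with $\Phi(\tilde\theta)=\Phi(\hat\theta)$, and $\tilde\theta\to\theta_0$ in probability. This point maximizes the likelihood on $\Sigma$. Moreover, Corollary~\ref{cor:cace}, applied at $\tilde\theta$, gives $\widehat\Delta=\Delta_n(\tilde\theta)$.

The submodel $\Sigma$ is smooth and has non-singular information. Let $\dot\ell_i$ be the score of observation $i$ at $\theta_0$. The expansion of a consistent maximum likelihood estimator \citep[Theorem 5.39]{vdv} gives $\tilde\theta-\theta_0=I^+n^{-1}\sum_i\dot\ell_i+o_{\Prob}(n^{-1/2})$. By Taylor's formula, $\sqrt n(\widehat\Delta-\Delta)$ equals
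\[
\frac1{\sqrt n}\sum_{i=1}^n\left[\frac{\rho_c(X_i)\{Q_{c11}(X_i)-Q_{c00}(X_i)-\Delta\}}{\EX\rho_c(X)}+\nabla\Delta(\theta_0)^TI^+\dot\ell_i\right]+o_{\Prob}(1).
\]
The score has mean zero given $X_i$, so the two terms in brackets are uncorrelated. The central limit theorem gives part (ii).

\subsection{Non-singular information for polynomial logits}
In a polynomial model, the gate and the experts determine $\theta$. So $K$ vanishes only at $\theta_0$, and $\hat\theta$ is consistent. The last expansion therefore applies as soon as $I$ is invertible.

We use the classical fact that exponentials of polynomials with pairwise non-constant differences are linearly independent over the polynomials. To see it, restrict to a generic line and argue by induction. After division by one exponential, repeated differentiation removes its coefficient and leaves the other coefficients non-zero.

Take a direction in $\ker I$, and denote derivatives along it by dots. The $\dot f_k$ and $\dot g_{kll}$ are polynomials, $\dot f_d=0$, and $\dot\pi=\dot q_{11}=\dot q_{00}=0$ on $\R^p$. By \eqref{eq:pi}, $\dot\rho=\delta(-1,1,1,-1)$ for an analytic function $\delta$. Suppose $\delta\not\equiv0$. Since $\dot f_k-\dot f_l=\dot\rho_k/\rho_k-\dot\rho_l/\rho_l$, the functions
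\[
A_1=\delta(\rho_a^{-1}+\rho_c^{-1}),\qquad A_2=\delta(\rho_n^{-1}+\rho_c^{-1}),\qquad A_3=\delta(\rho_a^{-1}+\rho_d^{-1})
\]
are non-zero polynomials. Eliminating $\delta$ gives
\begin{align*}
A_2e^{-f_a}-A_1e^{-f_n}+(A_2-A_1)e^{-f_c}&=0,\\
A_3e^{-f_c}-A_1e^{-f_d}+(A_3-A_1)e^{-f_a}&=0.
\end{align*}
By Assumption~\ref{as:vary}, $f_c-f_a$ and $f_c-f_n$ are non-constant. The first identity thus forces $A_1=A_2$, so $\rho_a=\rho_n$. In the second, the term in $e^{-f_c}$ can cancel only if $f_c-f_d$ is constant. Then $A_1=A_3$, so $\rho_c=\rho_d$. This gives $\pi\equiv1/2$, a contradiction. Hence $\delta=0$, and all the $\dot f_k$ equal $\dot f_d=0$.

In the notation of Theorem~\ref{thm:experts}, each equation $\dot q_{ll}=0$ now reads
\[
\dot g_1\,e^u(e^{g_2}+2+e^{-g_2})=-\dot g_2\,(e^{g_1}+2+e^{-g_1}).
\]
If one of $\dot g_1$ and $\dot g_2$ is non-zero, so is the other. Terms on the same side cannot cancel, so the sets $\{u,u\pm g_2\}$ and $\{0,\pm g_1\}$ coincide modulo constants. Their barycenters are $u$ and $0$. Thus $u$ is constant, contrary to Assumption~\ref{as:vary}. Therefore $\ker I=\{0\}$, which proves part (iii).\qed

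\end{document}
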